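# The Price of an Estimable Risk in Gaussian Models, and Some General Domination Results

Claude

*Autonomous unpublished manuscript*

**Summary:** Leeb and Pötscher showed that the risk of the James–Stein estimator cannot be estimated uniformly consistently. We study what it costs to insist on an estimator whose risk can be estimated. The data are $N$ observations from $N(\theta,I_k)$, quadratic risk is scaled so that the sample mean has risk $k$, and randomization is allowed. Let $\delta$ be the worst-case root mean squared error required of the risk estimate. As $k\to\infty$ there is a threshold at $\delta=\sqrt{2k}$.

Below the threshold we find the largest possible improvement on the sample mean. It is asymptotic to $3(\delta k/2)^{2/3}$ if $\delta=o(\sqrt k)$. Above the threshold, *every* estimator based on $n<N$ observations can be matched, up to one unit of risk and at all parameter values, with $\delta\sim\sqrt{2k}\,N/(N-n)$, provided $\sqrt k(N-n)/N\to\infty$. This accuracy is asymptotically optimal within a factor of two, and its constant is exact if $n/N$ tends to one or zero.

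We also show that every estimator based on $n$ observations is dominated by a penalized least squares estimator based on $N$ observations whose penalty becomes convex after adding $\sqrt{n/N}\,\|\cdot\|^2$. No smaller coefficient works in all dimensions. The matching result extends, with other constants, to Gaussian linear regression with known variance and any quadratic loss.

## 1. Introduction and Overview

A shrinkage estimator is chosen for its small risk. How small that risk is depends on the unknown parameter, and the user has to learn it from the same data. Leeb and Pötscher (2002) proved that for the James–Stein estimator this cannot be done uniformly consistently. They obtained parallel results for the distributions of Lasso-type and hard thresholding estimators, and observed that the difficulty is located where shrinkage is most profitable.

This leaves a basic question open. Is the difficulty tied to particular estimators, or must one give up the benefits of shrinkage in order to know one's precision? We answer this question for quadratic risk in Gaussian models with known variance and many parameters, and we do so for all estimators at once.

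To describe the answer, take $N$ observations from $N(\theta,I_k)$ and scale the risk so that the sample mean has risk $k$. Call an estimator $\delta$-assessable if its risk can be estimated with root mean squared error at most $\delta$ at every $\theta$. If $k\to\infty$ and $\delta=o(\sqrt k)$, the most that a $\delta$-assessable estimator can gain over the sample mean, at any parameter value, is

$$(1+o(1))\,3(\delta k/2)^{2/3}=o(k). \tag{1.1}$$

Once $\delta/\sqrt{2k}$ stays above one, the situation is reversed. Take any estimator based on $n<N$ observations, however discontinuous, and suppose $\sqrt k(N-n)/N\to\infty$. Then some estimator based on $N$ observations does as well at every $\theta$, up to one unit of risk, and is $\delta$-assessable with

$$\delta=(1+o(1))\,\sqrt{2k}\,\frac{N}{N-n}. \tag{1.2}$$

If $n/N\to1$, the constant in (1.2) cannot be improved. Thus a vanishing fraction of additional observations suffices to keep the performance of any estimator while making the risk per coordinate uniformly consistently estimable. Without additional observations this is impossible in general.

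The estimator itself has to be changed. Suppose, for example, that coordinates $2,\dots,k$ are estimated by the James–Stein rule if the first coordinate of the mean is positive, and that the mean is used in all other cases. The risk at $(\theta_1,0,\dots,0)'$ is $(N/n)[k-(k-3)\Phi(\sqrt n\,\theta_1)]$. A two-point argument shows that this cannot be estimated to within $o(k)$ while $N/n$ stays bounded.

The closest earlier results concern a given estimator. Stein (1981) introduced the unbiased risk estimate, and Bellec and Zhang (2021) bounded its error, in particular for Lipschitz estimators. Chatterjee (2014) proved concentration of the loss for least squares under a convex constraint. Oliveira, Lei, and Tibshirani (2021) estimate the risk of an arbitrary estimator without bias at an inflated noise level; the example above shows that such an estimate need not be accurate. Negative results were obtained by Cai and Guo (2018) for the loss in sparse regression and by Luo and Barber (2024) for black-box tests of risk. The order $\sqrt k$ is familiar from honest confidence balls, cf. Li (1989). Here we optimize over the estimator as well as the risk estimate. We also show that Lipschitz estimators suffice to dominate all others, at an exactly determined cost in sample size.

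Section 2 states the results. Section 3 contains three general lemmata on which they rest. Proofs are collected in two appendices. Throughout, $\|\cdot\|$ is the Euclidean norm, a prime denotes transposition, $\Phi$ is the standard normal cdf, and $\operatorname{sd}_\theta$ is the standard deviation under $\theta$. The letters $Z$ and $\xi$ denote independent $N(0,I_k)$ vectors.

## 2. Upper and Lower Bounds for Estimators with an Estimable Risk

In Sections 2.1–2.3, let $Y_1,\dots,Y_N$ be i.i.d. $N(\theta,I_k)$, $\theta\in\mathbb R^k$, with mean $\bar Y$. Fix $1\le n\le N$ and put $r=n/N$. Estimators may be randomized unless stated otherwise.

A *benchmark* is an arbitrary estimator $\hat\theta$ based on $Y_1,\dots,Y_n$. Estimators denoted by $\tilde\theta$ or $\hat R$ may use all $N$ observations. All risks carry the same factor:

$$R(\hat\theta;\theta)=N\,E_\theta\|\hat\theta-\theta\|^2 .$$

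We say that $\tilde\theta$ *matches* $\hat\theta$ within $\eta$ if $R(\tilde\theta;\theta)\le R(\hat\theta;\theta)+\eta$ for all $\theta$. It *dominates* $\hat\theta$ if this holds with $\eta=0$. It is *$\delta$-assessable* if some $\hat R$ satisfies

$$\sup_\theta E_\theta\big(\hat R-R(\tilde\theta;\theta)\big)^2\le\delta^2 .$$

### 2.1 Matching an Arbitrary Estimator

The first result holds in finite samples and assumes nothing about the benchmark.

**Theorem 2.1:** *Let $r<1$ and $0<\alpha\le1/4$. For every benchmark $\hat\theta$ there are an estimator $\tilde\theta$ and an unbiased estimator $\hat R$ of $R(\tilde\theta;\theta)$ such that, for all $\theta\in\mathbb R^k$,*

$$R(\tilde\theta;\theta)\le R(\hat\theta;\theta)+\frac{8\alpha}{1-r},\qquad 
\operatorname{sd}_\theta(\hat R)\le\frac{\sqrt{2k}+4\log(1/\alpha)+6}{1-r}. \tag{2.1}$$

The comparison in (2.1) is pointwise. Hence every oracle inequality or adaptive minimax bound for the risk of $\hat\theta$ passes to $\tilde\theta$, up to the additive term.

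To state the converse, let $\Delta(k,r,\eta)$ be the infimum of all $\delta$ such that every benchmark is matched within $\eta$ by a $\delta$-assessable estimator.

**Theorem 2.2:** *(a) Let $k\to\infty$, $\sqrt k(1-r)\to\infty$, and $1\le\eta=o(k)$. Then*

$$(1-o(1))\max\Big\{1,\frac r{1-r}\Big\}\le\frac{\Delta(k,r,\eta)}{\sqrt{2k}}\le\frac{1+o(1)}{1-r}. \tag{2.2}$$

*In particular, $\Delta(k,r,\eta)\sim\sqrt{2k}/(1-r)$ if also $r\to1$ or $r\to0$.*

*(b) For every $0<\beta<1/2$ there is a $c_\beta>0$ with the following property. For all $k\ge6400$ and $n\le N$ there is a benchmark such that every $\tilde\theta$ matching it within $k/4$ satisfies*

$$\inf_{\hat R}\sup_\theta P_\theta\Big(|\hat R-R(\tilde\theta;\theta)|>c_\beta\min\Big\{k,\frac{\sqrt k}{1-r}\Big\}\Big)\ge\beta . \tag{2.3}$$

*For $r=1$ the minimum is read as $k$.*

Part (b) uses the error-probability criterion of Leeb and Pötscher (2002). For $n=N$ it yields an estimator such that neither its own risk, nor that of any comparably good estimator, can be estimated to within a small multiple of $k$.

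**Remark 2.1:** If $r$ stays away from zero and one, the two sides of (2.2) differ asymptotically by a factor of at most two. We do not determine the exact constant in that range.

### 2.2 Improving on the Sample Mean

When $\delta$ is below $\sqrt{2k}$, the question becomes how much shrinkage remains possible. Let $G_k(\delta)$ be the supremum of $k-R(\tilde\theta;\theta)$ over all $\theta$ and all $\delta$-assessable $\tilde\theta$. For $v\ge0$ and $c>0$ define

$$\psi(v)=\sqrt{1+2v}-1,\qquad \gamma(c)=\min_{v\ge0}\Big\{\frac1{1+v}+c\,\psi(v)\Big\}.$$

The function $\gamma$ is nondecreasing. It equals one for $c\ge1$, because $\psi(v)\ge v/(1+v)$. For $c<1$ it satisfies $c\le\gamma(c)<1$, and $\gamma(c)\sim3(c^2/2)^{1/3}$ as $c\to0$.

**Theorem 2.3:** *For $k\ge6$ and $\delta>0$,*

$$G_k(\delta)\le(1+10/\sqrt k)\,k\,\gamma\big(\delta/\sqrt{2k}\big). \tag{2.4}$$

*As $k\to\infty$, we have $G_k(\delta)\sim k\gamma(\delta/\sqrt{2k})$ uniformly in $\delta>0$. This gain is attained asymptotically by estimators whose risk never exceeds $k$.*

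Relation (1.1) is a special case. For fixed $k\ge6$, (2.4) shows that the possible gain tends to zero with $\delta$. The conflict found by Leeb and Pötscher therefore affects every estimator that improves on the sample mean somewhere.

### 2.3 Dominating an Arbitrary Estimator by Penalized Least Squares

The estimator in Theorem 2.1 is randomized. The next theorem provides a nonrandomized one, with exact domination, whose risk is estimated by Stein's formula.

**Theorem 2.4:** *Let $r<1$ and $L=1/(1-\sqrt r)$.*

*(a) Every benchmark is dominated by an estimator*

$$\tilde\theta=f(\bar Y)=\operatorname*{argmin}_{a\in\mathbb R^k}\big\{\|\bar Y-a\|^2+\operatorname{pen}(a)\big\},$$

*where $\operatorname{pen}(a)+\sqrt r\|a\|^2$ is a lower semicontinuous convex function with values in $(-\infty,\infty]$. The map $f$ is $L$-Lipschitz.*

*(b) For this estimator write $R=R(\tilde\theta;\theta)$ and $\hat R=N\|\bar Y-f(\bar Y)\|^2+2\operatorname{div}f(\bar Y)-k$. Then $E_\theta\hat R=R$ and, for all $\theta$,*

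$$\operatorname{sd}_\theta\big(N\|\tilde\theta-\theta\|^2\big)\le2L\sqrt R,\qquad \operatorname{sd}_\theta(\hat R)\le\sqrt{2k}+4L\sqrt R. \tag{2.5}$$

*(c) Fix $r$ and $L_0<L$. For all sufficiently large $k$, some benchmark is not dominated by any $L_0$-Lipschitz function of $\bar Y$. Consequently no coefficient smaller than $\sqrt r$ works in (a) for all $k$.*

Since $L\le2/(1-r)$, the accuracy in (2.5) is $O(\sqrt k/(1-r))$ whenever the benchmark has maximal risk $O(k)$. The first inequality in (2.5) does not involve the dimension. Together the two inequalities show that the point mass at $\hat R$ estimates the *distribution* of the loss, with root mean squared error at most $\sqrt{2k}+6L\sqrt R$ in the quadratic Wasserstein distance.

**Remark 2.2:** (i) Admissible estimators are generalized Bayes (Brown (1971)), and posterior means are penalized least squares estimators (Gribonval (2011)). These facts give no uniform Lipschitz constant, which is what (2.5) requires.

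(ii) For a general benchmark, Theorems 2.1 and 2.4 are existence results. For monotone benchmarks Lemma 3.2 gives an explicit construction. For example, it turns hard thresholding at $\lambda$ into the firm thresholding rule of Gao and Bruce (1997) with thresholds $\sqrt r\lambda$ and $\lambda$.

### 2.4 Linear Regression with an Arbitrary Quadratic Loss

Consider $y=X\theta+u$, where $u$ is standard normal and $X$ is non-stochastic with full column rank $k$. A benchmark may use a submatrix $X_0$ of the rows of $X$ and the corresponding responses. Assume $X_0'X_0\le rX'X$ for some $0<r<1$.

The risk is now $R(\hat\theta;\theta)=E_\theta(\hat\theta-\theta)'W(\hat\theta-\theta)$, with $W\ne0$ nonnegative definite. Let $w=(w_1,\dots,w_k)'$ list the eigenvalues of $W(X'X)^{-1}$ in decreasing order. The loss of the least squares estimator then has standard deviation $\sqrt2\|w\|$.

**Theorem 2.5:** *(a) Let $0<\alpha\le1/4$. Every benchmark is matched within $48\alpha w_1/(1-r)$ by an estimator whose risk has an unbiased estimator $\hat R$ with*

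$$\sup_\theta\operatorname{sd}_\theta(\hat R)\le\frac{46\|w\|+24w_1\log(1/\alpha)}{1-r}.$$

*(b) Every $\delta$-assessable $\tilde\theta$ satisfies $R(\tilde\theta;\theta)+3\delta\ge0.3\|w\|$ for all $\theta$.*

A constant benchmark has risk zero at one point. Hence, for fixed $r$ and matching within $\|w\|/10$, the best accuracy has order $\|w\|$ for every design and every quadratic loss. The matrix $W$ may be singular, and the number of nuisance parameters does not enter the bounds separately.

## 3. Domination and Bounds on the Accuracy of Risk Estimators: Some General Results

In this section the observation is $Y=\theta+Z$. The loss is $\sum_jw_j(a_j-\theta_j)^2$ with $w_j\ge0$, and $R$ denotes the corresponding risk.

For a diagonal matrix $\Sigma=\operatorname{diag}(\sigma_j)\ge I$, put $Y_\Sigma=Y+(\Sigma-I)^{1/2}\xi$. For a finitely supported prior $\pi$, let $p_{\pi,\Sigma}$ be the marginal density of $Y_\Sigma$, let $m_{\pi,\Sigma}(Y_\Sigma)$ be the posterior mean, and set

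$$F_{\pi,\Sigma}(y)=-E\log p_{\pi,\Sigma}\big(y+(\Sigma-I)^{1/2}\xi\big).$$

Fix $s>1$, and let $\mathcal D$ be the set of diagonal $\Sigma$ with $I\le\Sigma\le sI$. Fix probability measures $\lambda_1,\dots,\lambda_k$ on $\mathcal D$. Let $\tilde\theta_\pi$ estimate $\theta_j$ by the $j$-th coordinate of $m_{\pi,\Sigma}(Y_\Sigma)$, where $\Sigma$ is drawn from $\lambda_j$.

Averaging Bayes rules over the amount of information is a known device, cf. Yang and Barron (1999). The next lemma turns a variance bound for these rules, valid only on average under their own prior, into a uniform bound.

**Lemma 3.1:** *Let $c_0\in\mathbb R$, and let $\mu$ be a signed measure on $\mathcal D$ whose positive and negative parts each have mass at most $\Lambda$. Suppose that for every finitely supported $\pi$ the statistic $T_\pi=c_0+\int F_{\pi,\Sigma}(Y)\,\mu(d\Sigma)$ satisfies*

$$E_\theta T_\pi=R(\tilde\theta_\pi;\theta)\ \text{ for all }\theta,\qquad \int\operatorname{Var}_\theta(T_\pi)\,\pi(d\theta)\le V^2 .$$

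*Let $\hat\theta$ be any estimator based on an observation from $N(\theta,sI)$, and let $0<\alpha\le1/4$. Then there are $\tilde\theta$ and $T$, based on $Y$, such that for all $\theta$*

$$E_\theta T=R(\tilde\theta;\theta)\le R(\hat\theta;\theta)+4\alpha\Lambda,\qquad \operatorname{sd}_\theta(T)\le V+2\Lambda\big(\log(1/\alpha)+\sqrt2\big).$$

The second lemma is deterministic. It uses the parametrization of monotone sets due to Minty (1962). For proximal maps it reduces to the familiar fact that the distance moved increases with the step size.

**Lemma 3.2:** *Let $\Gamma\subset\mathbb R^k\times\mathbb R^k$ be monotone, that is, $(x-x^*)'(a-a^*)\ge0$ for all $(x,a),(x^*,a^*)\in\Gamma$. Let $0<\kappa<1$. If $(x,a)\in\Gamma$ satisfies $\kappa x+(1-\kappa)a=\theta+z$, and if $(\theta+z/\kappa,a^*)\in\Gamma$, then $\|a-\theta\|\le\|a^*-\theta\|$.*

The last lemma limits how fast an estimable function can vary. Part (a) is the chaining argument behind Corollary 3.4 of Leeb and Pötscher (2002). Part (b) replaces points by spheres and supplies the exact constants.

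**Lemma 3.3:** *Let $\varphi:\mathbb R^k\to[0,\infty)$ be measurable, and let $\hat\varphi$ be an estimator based on $Y$.*

*(a) If $P_\theta(|\hat\varphi-\varphi(\theta)|>\delta)\le\beta$ for all $\theta$, where $0<\beta<1/2$, then with $z_\beta=\Phi^{-1}(1-\beta)$,*

$$|\varphi(\theta)-\varphi(\vartheta)|\le\delta\,(2+\|\theta-\vartheta\|/z_\beta)\quad\text{for all }\theta,\vartheta .$$

*(b) If $k\ge6$ and $E_\theta(\hat\varphi-\varphi(\theta))^2\le\delta^2$ for all $\theta$, then for all $\theta$ and $v\ge0$,*

$$E\varphi(\theta+\sqrt v\,\xi)\le\varphi(\theta)+\delta\big[(\sqrt{k/2}+2)\psi(v)+5\big].$$

## Appendix A: Proofs for Section 2

For Theorems 2.1–2.4 we use sufficiency and rescale $\theta$ by $\sqrt N$. Then $\tilde\theta$ and $\hat R$ are based on $Y=\theta+Z$, the benchmark is based on an observation from $N(\theta,sI)$ with $s=1/r$, and the loss is $\|a-\theta\|^2$.

Given a finitely supported prior $\pi$, an expectation without subscript includes $\theta\sim\pi$. Define

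$$A_\Sigma=-\nabla\log p_{\pi,\Sigma}(Y_\Sigma),\qquad J(\Sigma)=E\|A_\Sigma\|^2,\qquad h(\Sigma)=-E\log p_{\pi,\Sigma}(Y_\Sigma).$$

A scalar $\tau$ in place of $\Sigma$ stands for $\tau I$. The function $\log p_{\pi,\Sigma}$ is smooth with bounded Hessian, which justifies the differentiations and integrations by parts below.

The following identities are known; see Stam (1959), George, Liang, and Xu (2006), and Verdú (2010).

**Lemma A.1:** *Write $m=m_{\pi,\Sigma}(Y_\Sigma)$. Then*

$$A_\Sigma=\Sigma^{-1}(Y_\Sigma-m)=E(Z\mid Y_\Sigma), \tag{A.1}$$

$$2\,\frac{\partial}{\partial\sigma_j}E_\theta F_{\pi,\Sigma}(Y)=\frac1{\sigma_j}-\frac{E_\theta(m_j-\theta_j)^2}{\sigma_j^2}\quad\text{for every }\theta, \tag{A.2}$$

$$2\,\frac{\partial}{\partial\sigma_j}h(\Sigma)=EA_{\Sigma,j}^2\in[0,1]. \tag{A.3}$$

*If $\Sigma_0\le\Sigma_1\le\cdots$ and the $Y_{\Sigma_i}$ are generated by adding independent noise successively, then the increments $D_i=A_{\Sigma_{i-1}}-A_{\Sigma_i}$ are orthogonal, and*

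$$E\|D_i\|^2=EZ'D_i=J(\Sigma_{i-1})-J(\Sigma_i). \tag{A.4}$$

**Proof:** Differentiation gives the first equality in (A.1). The second follows from $E(Z\mid\theta,Y_\Sigma)=\Sigma^{-1}(Y_\Sigma-\theta)$.

Both $p_{\pi,\Sigma}$ and the $N(\theta,\Sigma)$ density solve $2\,\partial p/\partial\sigma_j=\partial_j^2p$. With $g=\log p_{\pi,\Sigma}$, the left side of (A.2) therefore equals $-E_\theta[2\partial_j^2g+(\partial_jg)^2]$. Stein's identity for $m_j=Y_{\Sigma,j}+\sigma_j\partial_jg$ gives

$$E_\theta(m_j-\theta_j)^2=\sigma_j+\sigma_j^2E_\theta[2\partial_j^2g+(\partial_jg)^2],$$

which proves (A.2). Averaging over $\pi$ and using $E(m_j-\theta_j)^2=\sigma_j-\sigma_j^2EA_{\Sig,j}^2$, with $A_{\Sig,j}$ the $j$-th coordinate of $A_\Sigma$, gives (A.3).

By (A.1) and the Markov property, $A_{\Sigma_i}=E(Z\mid Y_{\Sigma_i},Y_{\Sigma_{i+1}},\dots)$ is a reverse martingale. This gives orthogonality and (A.4). ∎

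**Proof of Theorem 2.1:** Let every $\lambda_j$ be the law of $\tau I$, where $\tau$ has density $\tau^{-2}/(1-r)$ on $[1,s]$. Put $H=F_{\pi,1}-F_{\pi,s}$. Summing (A.2) over $j$ and integrating over $\tau$ shows that

$$T_\pi=\frac{k\log s+2H(Y)}{1-r}$$

is unbiased for $R(\tilde\theta_\pi;\theta)$ at every $\theta$. Thus we may take $\Lambda=2/(1-r)$.

We use the dimensional form of the Gaussian Poincaré inequality (cf. Bakry and Ledoux (2006)):

$$\operatorname{Var}g(Z)\le E\|\nabla g(Z)\|^2-\frac{(EZ'\nabla g(Z))^2}{2k}. \tag{A.5}$$

To verify it, let $g_d$ be the Hermite components of $g$. Then $E\|\nabla g\|^2=\sum_dd\,Eg_d^2\ge\operatorname{Var}g+Eg_2^2$. Moreover, $EZ'\nabla g=Eg_2(\|Z\|^2-k)$, and the square of this is at most $2kEg_2^2$.

Now $\nabla H(Y)=E(A_1-A_s\mid\theta,Z)$. With $D=J(1)-J(s)$, (A.4) gives $E\|\nabla H(Y)\|^2\le D$ and $EZ'\nabla H(Y)=D$. Apply (A.5) for each $\theta$, average over $\pi$, and use Jensen's inequality:

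$$\int\operatorname{Var}_\theta H(Y)\,\pi(d\theta)\le D-\frac{D^2}{2k}\le\frac k2 .$$

Lemma 3.1 thus applies with $V=\sqrt{2k}/(1-r)$. Since $4\sqrt2<6$, it yields (2.1). ∎

The lower bounds use the abrupt change in the Bayes risk of a random code at capacity, cf. Merhav, Guo, and Shamai (2010). We prove the quantitative version that we need. Let $B(\tau)=\tau k-\tau^2J(\tau)$ be the Bayes risk at noise variance $\tau$. The function $B$ is nondecreasing, and $J$ is nonincreasing.

**Lemma A.2:** *Let $k\ge2$, $s\ge1$, $q>0$, $0<\omega\le1/2$, and $\tau=s(1+2\omega)$. There is a random finitely supported prior $\pi$ such that, with $\mathbb E$ denoting the average over $\pi$,*

$$\mathbb E\!\int\!\|\theta\|^2d\pi=kq,\qquad \mathbb EB(s)\le\frac{3s\sqrt k}\omega,\qquad \mathbb EJ(\tau)\le\frac kq+\frac{2\sqrt k}{s\omega}.$$

**Proof:** Put $u=s(1+\omega)$, $I_0=(k/2)\log(1+q/u)$, and $M=\lceil e^{I_0}\rceil$. Let $\pi$ be uniform on i.i.d. points $c_1,\dots,c_M$ from $N(0,qI)$. Let $H_u$ be the conditional entropy of $\theta$ given $Y_u$.

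Write $\phi_u$ for the $N(0,uI)$ density, and put $i=\log[\phi_u(\sqrt uZ)/\phi_{q+u}(c_1+\sqrt uZ)]$. This variable has mean $I_0$ and variance $kq/(q+u)\le k$. Jensen's inequality with respect to $c_2,\dots,c_M$ gives

$$\mathbb EH_u\le E\log\big(1+(M-1)e^{-i}\big)\le\log2+E(I_0-i)_+\le\log2+\sqrt k/2\le\sqrt k .$$

The mutual information $\mathcal I(t)=h(t)-(k/2)\log(2\pi et)$ has derivative $-B(t)/(2t^2)$, by (A.3). Also $\mathcal I(s)\le\log M$ and $\mathcal I(u)=\log M-H_u$. Hence $B(s)(1/s-1/u)\le2H_u$, which gives the bound on $\mathbb EB(s)$.

Next, $h(u)\ge(k/2)\log(2\pi e(q+u))-H_u$. Concavity of entropy gives $\mathbb Eh(\tau)\le(k/2)\log(2\pi e(q+\tau))$. By (A.3),

$$(\tau-u)\,\mathbb EJ(\tau)\le2\,\mathbb E[h(\tau)-h(u)]\le k(\tau-u)/q+2\sqrt k .$$

Since $\tau-u=s\omega$, the result follows. ∎

**Proof of Theorem 2.2:** (a) The upper bound is Theorem 2.1 with $\alpha=(1-r)/8$, because then $\log(1/\alpha)=O(\log k)$.

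For the lower bound, suppose every benchmark is matched within $\eta$ by a $\delta$-assessable estimator. The benchmark $\hat\theta=0$ gives $G_k(\delta)\ge k-\eta$. By (2.4), which is proved independently below, $\delta\ge(1-o(1))\sqrt{2k}$. This settles the case $s\ge2$.

For $s<2$, put $\varepsilon=s-1$, so that $\varepsilon\sqrt k\to\infty$. Apply Lemma A.2 with $q=k$ and $\omega=(\varepsilon/\sqrt k)^{1/2}$. For each realization of $\pi$, use its Bayes rule at noise variance $s$ as the benchmark, and let $\tilde\theta$ be the matching estimator. Then $\int R(\tilde\theta;\theta)\,d\pi\le B(s)+\eta$.

Under the prior $\pi*N(0,(\tau-1)I)$, the observation $Y$ has density $p_{\pi,\tau}$, so the Bayes risk is $k-J(\tau)$. Lemma 3.3(b) and $\psi(v)\le v$ give

$$k-J(\tau)\le B(s)+\eta+\delta\big[(\sqrt{k/2}+2)(\tau-1)+5\big].$$

Now apply $\mathbb E$. We have $\mathbb EJ(\tau)+\mathbb EB(s)\le1+8\sqrt k/\omega=o(k)$ and $\tau-1\sim\varepsilon$. Hence $\delta\ge(1-o(1))\sqrt{2k}/\varepsilon$, and $1/\varepsilon=r/(1-r)$.

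(b) Suppose every benchmark is matched within $k/4$ by an estimator whose risk can be estimated to within $\delta$ with error probability at most $\beta$ at every $\theta$. It suffices to bound $\delta$ from below by a positive multiple of $\min\{k,\sqrt k/(1-r)\}$, the multiple depending only on $\beta$.

For $s>2$, use the benchmark zero and the prior $N(0,I)$, whose Bayes risk is $k/2$. Lemma 3.3(a) gives $k/2\le k/4+\delta(2+\sqrt k/z_\beta)$, which is enough.

For $1\le s\le2$, apply Lemma A.2 with $q=16$ and $\omega=40/\sqrt k$. Then $\tau\le2s\le4$. Use the same Bayes benchmarks as in (a). The image of $\pi$ under $\theta\mapsto\tau^{-1/2}\theta$ has Bayes risk $k-\tau J(\tau)$ at unit noise variance. By Lemma 3.3(a),

$$k-\tau J(\tau)\le B(s)+\frac k4+\delta\Big(2+\frac{1-\tau^{-1/2}}{z_\beta}\int\|\theta\|\,d\pi\Big).$$

Here $\mathbb E[\tau J(\tau)+B(s)]\le k/4+10\sqrt k/\omega=k/2$. Also $1-\tau^{-1/2}\le(\tau-1)/2$ and $\mathbb E\int\|\theta\|\,d\pi\le4\sqrt k$. Therefore

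$$k/4\le\delta\big[2+2\big((s-1)\sqrt k+160\big)/z_\beta\big].$$

Since $s-1\le2(1-r)$, the proof is complete. ∎

**Proof of Theorem 2.3:** Put $c=\delta/\sqrt{2k}$. Since $G_k\le k$ and $G_k$ is nondecreasing, it suffices to treat $c\le1$.

The prior $N(\theta,vI)$ has Bayes risk $k-k/(1+v)$. Lemma 3.3(b) therefore gives, for every $\delta$-assessable $\tilde\theta$,

$$k-R(\tilde\theta;\theta)\le\frac k{1+v}+ck\big(1+2\sqrt{2/k}\big)\psi(v)+5ck\sqrt{2/k}.$$

Take the $v$ that defines $\gamma(c)$, and use $c\le\gamma(c)$ and $7\sqrt2<10$. This proves (2.4).

For attainment, put $U=\psi\big((\|Y\|^2/k-1)_+\big)$ and

$$g(Y)=\zeta_kk\,(\gamma(c)-cU)_+,$$

where $0<\zeta_k\le(1-2/k)^2$ is chosen below. The definition of $\gamma$ gives $0\le g(Y)\le(k-2)^2/\|Y\|^2$.

The James–Stein estimator has risk $k-E_\theta[(k-2)^2/\|Y\|^2]$. Add to it noise with conditional mean zero and conditional total variance $(k-2)^2/\|Y\|^2-g(Y)$. The resulting estimator has risk $k-E_\theta g(Y)\le k$, and $k-g(Y)$ estimates this risk without bias.

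To bound the variance, put $X=2\|Y\|^2/k-1$. Its mean is $x=1+2\|\theta\|^2/k$ and its variance is $8x/k$. Since $U+1=\sqrt{X\vee1}$ and $x\ge1$,

$$E_\theta(U+1-\sqrt x)^2\le E_\theta\frac{(X-x)^2}{(\sqrt{X\vee1}+\sqrt x)^2}=\frac{2+o(1)}k$$

uniformly in $\theta$. Indeed, $X/x\to1$ in probability uniformly, and $k(X-x)^2/x$ has uniformly bounded second moments because $X$ is a quadratic polynomial in Gaussian variables.

We can thus choose $\zeta_k\to1$, independently of $c$, such that $\operatorname{Var}_\theta g(Y)\le2kc^2=\delta^2$ for all $\theta$. The display also gives $E_0U=O(k^{-1/2})$. The gain at the origin is therefore at least

$$\zeta_kk\big(\gamma(c)-cE_0U\big)=(1-o(1))\,k\gamma(c).$$ ∎

**Proof of Theorem 2.4:** Put $\kappa=\sqrt r$, so that $L=1/(1-\kappa)$ and $\sqrt s=1/\kappa$.

(a) Let $\mathcal G$ be the set of $L$-Lipschitz gradients of convex functions on $\mathbb R^k$. It is convex and closed under locally uniform convergence. For each $\theta$, the risk is convex and continuous on $\mathcal G$. Its sublevel sets are compact by the Arzelà–Ascoli theorem.

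Let $\pi$ be finitely supported and put $m=m_{\pi,s}$. The Jacobian $C$ of $m$ is the posterior covariance divided by $s$. Hence $m$ is the gradient of a convex function, and $x\mapsto\kappa x+(1-\kappa)m(x)$ is a diffeomorphism of $\mathbb R^k$. Define $f_\pi$ by

$$f_\pi\big(\kappa x+(1-\kappa)m(x)\big)=m(x).$$

Its Jacobian $C(\kappa I+(1-\kappa)C)^{-1}$ is symmetric with eigenvalues in $[0,L]$, so $f_\pi\in\mathcal G$. Lemma 3.2, applied to the graph of $m$, gives

$$\|f_\pi(\theta+Z)-\theta\|\le\|m(\theta+\sqrt sZ)-\theta\| .$$

Thus the $\pi$-average risk of $f_\pi$ is at most $B(s)$, and hence at most that of the benchmark.

Take finitely many points at which the benchmark has finite risk, and any $\eta>0$. By Lemma B.1, some $f\in\mathcal G$ has risk at most $R(\hat\theta;\theta)+\eta$ at these points. By the finite intersection property, some $f\in\mathcal G$ dominates $\hat\theta$. If the benchmark has infinite risk everywhere, take the identity.

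Write $f=\nabla\Psi$, and let $\Psi^*$ be the convex conjugate of $\Psi$. Since $f$ is $L$-Lipschitz, $\Psi^*-\|\cdot\|^2/(2L)$ is convex. Moreover, $f(y)$ is the unique minimizer of $\Psi^*(a)-a'y$. The penalty $2\Psi^*(a)-\|a\|^2$ has the required properties.

(b) Put $d=f(Y)-\theta$, and let $C$ now denote the Jacobian of $f$, so that $0\le C\le LI$ almost everywhere. The Poincaré inequality gives $\operatorname{Var}_\theta\|d\|^2\le4E_\theta\|Cd\|^2\le4L^2R$.

Next, $\hat R-\|d\|^2=Z'g-\operatorname{div}g$ with $g=Z-2d$, so $\hat R$ is unbiased. For Lipschitz $g$, the second-order Stein identity (Stein (1981), Bellec and Zhang (2021)) states that

$$E(Z'g-\operatorname{div}g)^2=E\|g\|^2+E\operatorname{tr}\big((\nabla g)^2\big).$$

Since $E_\theta\operatorname{tr}C=E_\theta Z'd\le\sqrt{kR}$, we obtain

$$E_\theta(\hat R-\|d\|^2)^2=2k+4R+4E_\theta\operatorname{tr}(C^2-2C)\le2k+4R+4L\sqrt{kR}\le\big(\sqrt{2k}+2L\sqrt R\big)^2 .$$

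The triangle inequality gives (2.5).

(c) Choose $\varepsilon>0$ with $L_0(1-\kappa+\varepsilon)<1-2\varepsilon$. Suppose that, for infinitely many $k$, every benchmark is dominated by an $L_0$-Lipschitz map.

*The benchmark.* Put $\rho^2=sk(1+k^{-1/4})$. Choose an integer $M$ and a number $S>2\rho$ such that $S^k$ equals $M-1$ times the volume of a ball of radius $\rho$. Draw $M$ independent uniform points from $[0,S)^k$ and extend them periodically to a set $\mathcal C$. The benchmark is the point of $\mathcal C$ nearest to the observation.

Let $\theta=c$ be one of the $M$ points, and put $\rho_1=\rho\exp(-k^{-1/2})$. The benchmark is correct unless $\sqrt s\|Z\|\ge\rho_1$, or a point from another class modulo $S\mathbb Z^k$ lies within $\rho_1$ of $c+\sqrt sZ$. The first event has probability $o(1)$. The second has probability at most $e^{-\sqrt k}$, on average over $\mathcal C$.

The estimation error never exceeds $2\sqrt s\|Z\|$. Hence, if $k\bar R$ denotes the benchmark's risk averaged over the $M$ points, the Cauchy–Schwarz inequality gives $\mathbb E\bar R\to0$. Here $\mathbb E$ averages over $\mathcal C$.

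*A periodic dominating map.* For fixed $\mathcal C$, the dominating $L_0$-Lipschitz maps form a nonempty compact convex set. It is preserved by the commuting affine maps $f\mapsto f(\cdot+v)-v$, $v\in S\mathbb Z^k$. By the Markov–Kakutani theorem, it contains an $f$ fixed by all of them.

Call $(c,z)\in\mathcal C\times\mathbb R^k$ *bad* if $\|f(c+z)-c\|>\varepsilon\sqrt k$. For $c$ uniform on the $M$ points, $(c,Z)$ is bad with probability at most $\bar R/\varepsilon^2$.

*A reflection.* Call $(c,c^*,z)$ a *link* if $c,c^*\in\mathcal C$ lie in different classes and $u=c^*-c$ satisfies

$$\|u-\sqrt sz\|\le\rho,\qquad \|u\|^2\ge k,\qquad \big|2u'z/\|u\|^2-\kappa\big|\le\varepsilon .$$

Put $z^*=z-2(u'z/\|u\|^2)u$. The map $(c,c^*,z)\mapsto(c^*,c,z^*)$ takes links to links. It preserves counting measure on pairs modulo common translation by $S\mathbb Z^k$, multiplied by the $N(0,I)$ law.

At least one of $(c,z)$ and $(c^*,z^*)$ is bad. Otherwise

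$$(1-2\varepsilon)\|u\|\le\|f(c^*+z^*)-f(c+z)\|\le L_0\|u+z^*-z\|\le L_0(1-\kappa+\varepsilon)\|u\|,$$

contrary to the choice of $\varepsilon$.

Let $\nu(c,z)$ be the number of $c^*$ forming a link with $(c,z)$. Let $\nu_1$ and $\nu_2$ be the first and second moments of $\nu(c,Z)$ for fixed $\mathcal C$. The preceding two paragraphs give

$$\nu_1\le2E\big[\nu(c,Z)1\{(c,Z)\text{ is bad}\}\big]\le2\sqrt{\nu_2\bar R}/\varepsilon .$$

Over random $\mathcal C$, the count $\nu$ is bounded by a binomial variable with mean one, so $\mathbb E\nu_2\le2$. It follows that $\mathbb E\nu_1\to0$.

On the other hand, $\mathbb E\nu_1$ is the probability that $u=\sqrt sZ+Q$ meets the last two conditions for a link, where $Q$ is independent of $Z$ and uniform on the ball of radius $\rho$. In probability, $\|u\|^2/k\to2s$ and $u'Z/k\to\sqrt s$. Hence $\mathbb E\nu_1\to1$, a contradiction.

Finally, a penalty with coefficient $\kappa_0<\kappa$ in (a) has a $1/(1-\kappa_0)$-Lipschitz minimizer. This gives the last assertion. ∎

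**Proof of Theorem 2.5:** A linear reparametrization makes $X'X=I$ and $W=\operatorname{diag}(w_j)$, which is the setting of Section 3. Put $s=1/r$ and $Q_0=X_0'X_0\le rI$. The benchmark's sufficient statistic has law $N(Q_0\theta,Q_0)$. It can be generated from an $N(\theta,sI)$ observation by multiplying by $Q_0$ and adding $N(0,Q_0-sQ_0^2)$ noise.

(a) Put $\varepsilon=(1-r)/2$, so that $1+2\varepsilon\le\min\{s,2\}$. For $1\le x\le1+\varepsilon$ and $0\le j\le k$, let $\Sigma_{x,j}$ be diagonal, with its first $j$ entries equal to $x+\varepsilon$ and the others equal to $x$.

Define $\lambda_j$ as follows. Draw $x$ uniformly from $[1,1+\varepsilon]$. Then replace the $j$-th entry of $\Sigma_{x,j-1}$ by a variable $\sigma$ with density $x(x+\varepsilon)/(\varepsilon\sigma^2)$ on $[x,x+\varepsilon]$. By (A.2), for a constant $c_0$ not depending on $\pi$, the statistic

$$T_\pi=c_0+\frac2{\varepsilon^2}\int_1^{1+\varepsilon}x(x+\varepsilon)H_x(Y)\,dx,\qquad H_x=\sum_{j=1}^kw_j\big(F_{\pi,\Sigma_{x,j-1}}-F_{\pi,\Sigma_{x,j}}\big),$$

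is unbiased for the risk of $\tilde\theta_\pi$.

The $w_j$ are nonincreasing. After summation by parts, the positive and the negative coefficients in $H_x$ therefore each total $w_1$ in absolute value. Since $x(x+\varepsilon)\le3$, we may take $\Lambda=6w_1/\varepsilon$.

The Poincaré inequality and the orthogonality in Lemma A.1 give

$$\int\operatorname{Var}_\theta H_x(Y)\,\pi(d\theta)\le\sum_jw_j^2\big[J(\Sigma_{x,j-1})-J(\Sigma_{x,j})\big].$$

Put $d_j(x)=h(\Sigma_{x,j})-h(\Sigma_{x,j-1})$. By (A.3), $0\le d_j(x)\le\varepsilon/2$, and the expression in square brackets equals $-2\,\partial d_j/\partial x$. Its integral over $x$ is thus at most $\varepsilon$.

By the Minkowski and Cauchy–Schwarz inequalities we may take $V=6\|w\|/\varepsilon$. Lemma 3.1 and $12+24\sqrt2<46$ give the assertion.

(b) By translation, assume $\theta=0$. Give the coordinates independent symmetric signs and magnitudes $t_j$, where $t_j^2=w_j/\|w\|\le1$. The Bayes risk of this prior is at least

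$$\sum_j2w_jt_j^2\,\Phi(-t_j)\ge0.3\|w\|.$$

The chi-square divergence of the mixture from $N(0,I)$ is $\prod_j\cosh(t_j^2)-1\le e^{1/2}-1<1$. By the Cauchy–Schwarz inequality, the means of $\hat R$ under these two laws differ by at most $\delta$. The bias of $\hat R$ is at most $\delta$ at each parameter value. The prior average of the risk is therefore at most $R(\tilde\theta;0)+3\delta$. ∎

## Appendix B: Proofs for Section 3

We use the following standard consequence of the separating hyperplane theorem; see Fan, Glicksberg, and Hoffman (1957).

**Lemma B.1:** *Let $f_1,\dots,f_m$ be real-valued convex functions on a convex set. If every convex combination of them is nonpositive at some point, then $\inf_x\max_if_i(x)\le0$.*

**Proof of Lemma 3.1:** We may assume that $R(\hat\theta;\cdot)$ is finite somewhere, since otherwise $\hat\theta$ can be replaced by a constant.

*A convex feasibility problem.* Describe a randomized estimator by $a_j(y)=E(\tilde\theta_j\mid Y=y)$ and $b_j(y)=E(\tilde\theta_j^2\mid Y=y)$. Its risk is

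$$R(\theta)=\sum_jw_jE_\theta\big(b_j-2\theta_ja_j+\theta_j^2\big),$$

which is affine in $(a,b)$. Conversely, any $(a,b)$ with $a_j^2\le b_j$ is realized by $a_j(Y)+(b_j(Y)-a_j(Y)^2)^{1/2}\xi_j$.

Let $\mathcal K$ be the convex set of triples $(a,b,T)$ that are square integrable under every $P_\theta$ and satisfy $a_j^2\le b_j$ and $E_\theta T=R(\theta)$ for all $\theta$. Choose a countable set $\Theta_0$ such that the points $(\theta,R(\hat\theta;\theta))$, $\theta\in\Theta_0$, are dense in the finite part of the graph of $R(\hat\theta;\cdot)$. Put

$$V_1=V+2\Lambda\big(\log(1/\alpha)+\sqrt2\big),\qquad \ell_\theta=\sum_j\big(b_j-2\theta_ja_j+\theta_j^2\big).$$

Consider the convex constraints

$$R(\theta)\le R(\hat\theta;\theta)+4\alpha\Lambda\quad(\theta\in\Theta_0), \tag{B.1}$$

$$\operatorname{Var}_\theta T\le V_1^2\quad(\theta\in\mathbb Q^k), \tag{B.2}$$

$$E_\theta\ell_\theta^2\le48k^2s^2/\alpha\quad(\theta\in\mathbb Q^k). \tag{B.3}$$

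*Averaged constraints.* A convex combination of finitely many constraints determines finitely supported priors $\pi_0,\pi_1,\pi_2$ for the three types. If a type is absent, choose its prior arbitrarily on $\Theta_0$. Put

$$\pi=(1-2\alpha)\pi_0+\alpha\pi_1+\alpha\pi_2 .$$

We show that $(\tilde\theta_\pi,T_\pi)$, which defines an element of $\mathcal K$, satisfies each type of constraint on average under the corresponding prior.

For (B.1), unbiasedness gives

$$\int\big[R(\tilde\theta_\pi;\theta)-R(\tilde\theta_{\pi_0};\theta)\big]d\pi_0=\int\operatorname{KL}(p_{\pi_0,\Sigma}\,\|\,p_{\pi,\Sigma})\,\mu(d\Sigma)\le4\alpha\Lambda,$$

because each Kullback–Leibler divergence lies between zero and $-\log(1-2\alpha)\le4\alpha$. Every coordinate of $\tilde\theta_{\pi_0}$ is a $\pi_0$-Bayes rule at a noise covariance not exceeding $sI$. The $\pi_0$-average risk of $\tilde\theta_{\pi_0}$ is therefore at most that of $\hat\theta$.

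For (B.2), let $D=\log(p_{\pi,\Sigma}/p_{\pi_1,\Sigma})$. Then $D\ge\log\alpha$, and under $p_{\pi_1,\Sigma}$ Markov's inequality gives $P(D>t)\le e^{-t}$. The $L^2$ norm of $D$ is thus at most $\log(1/\alpha)+\sqrt2$. By the inequalities of Jensen and Minkowski, the $L^2$ norm of $T_\pi-T_{\pi_1}$ under the $\pi_1$-mixture is at most $V_1-V$. The assumption on $T_{\pi_1}$ and the triangle inequality now give

$$\int\operatorname{Var}_\theta T_\pi\,d\pi_1\le V_1^2 .$$

For (B.3), note that under $\pi$ the error of each coordinate of $m_{\pi,\Sigma}$ has the form $\epsilon-E(\epsilon\mid Y_\Sigma)$, where $\epsilon$ is centered normal with variance at most $s$. Its fourth moment is at most $48s^2$. Hence $\int E_\theta\ell_\theta^2\,d\pi\le48k^2s^2$, and it remains to use $\pi_2\le\pi/\alpha$.

*Passage to the limit.* Enumerate the constraints. By Lemma B.1, for every $m$ some element of $\mathcal K$ satisfies the first $m$ constraints to within $1/m$.

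Because $\sum_jb_j\le2\ell_\theta+2\|\theta\|^2$, (B.2) and (B.3) bound this sequence in $L^2(P_\theta)$ for each rational $\theta$. Any compact set of parameters lies in the convex hull of finitely many rational points $\theta_i$. On that set, convexity of $\theta\mapsto e^{\theta'y}$ gives

$$P_\theta\le C\sum_iP_{\theta_i} \tag{B.4}$$

for some constant $C$. So the sequence is bounded in every $L^2(P_\theta)$.

By weak compactness in $L^2(P_0)$ and Mazur's lemma, we may replace the sequence by convex combinations of its tails that converge almost everywhere. The approximate constraints and the $L^2$ bounds are preserved. First moments converge under each $P_\theta$ by uniform integrability. Together with Fatou's lemma, this shows that the limit belongs to $\mathcal K$ and satisfies (B.1) and (B.2).

By (B.4) and dominated convergence, its risk and $\operatorname{Var}_\theta T$ are continuous in $\theta$. The two inequalities therefore extend to all $\theta$. ∎

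**Proof of Lemma 3.2:** With $x^*=\theta+z/\kappa$ we have $\kappa(x-x^*)=(1-\kappa)(\theta-a)$. Monotonicity gives $(a^*-a)'(a-\theta)\ge0$. Hence

$$\|a^*-\theta\|^2\ge\|a^*-a\|^2+\|a-\theta\|^2 .$$ ∎

**Proof of Lemma 3.3:** (a) If $\|\theta-\vartheta\|<2z_\beta$, the total variation distance $2\Phi(\|\theta-\vartheta\|/2)-1$ is less than $1-2\beta$. The events $|\hat\varphi-\varphi(\theta)|\le\delta$ and $|\hat\varphi-\varphi(\vartheta)|\le\delta$ must then intersect, so $|\varphi(\theta)-\varphi(\vartheta)|\le2\delta$. In general, divide the segment from $\theta$ to $\vartheta$ into $\lfloor\|\theta-\vartheta\|/(2z_\beta)\rfloor+1$ equal parts.

(b) Assume without loss of generality that the given $\theta$ is zero. Average $\hat\varphi$ over its randomization and over rotations of $Y$. The result is a function $T$ of $\|Y\|^2$ with variance at most $\delta^2$ at every parameter value. Its mean $g(t)$ on the sphere of radius $t$ differs by at most $\delta$ from the average of $\varphi$ over that sphere.

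At the parameter $(t,0,\dots,0)'$ we have $dg/dt=E(TZ_1)$ and $\|Y\|^2=(t+Z_1)^2+Q$, where $Q\sim\chi^2_{k-1}$ is independent of $Z_1$. We combine two representations of the score, as in Stam (1959). Put

$$U=(t+Z_1)\Big(1-\frac{k-3}Q\Big).$$

Let $f$ be smooth and compactly supported, with derivative $\dot f$. Integration by parts in $Z_1$ and in $Q$, respectively, shows that $E[Z_1f(\|Y\|^2)]$ and $E[Uf(\|Y\|^2)]$ both equal $2E[(t+Z_1)\dot f(\|Y\|^2)]$. Thus $Z_1$ and $U$ have the same conditional expectation given $\|Y\|^2$.

Both variables are centered, they are uncorrelated, and $EU^2=2(t^2+1)/(k-5)$. Apply the Cauchy–Schwarz inequality to their convex combination of least variance. With $b=(k-3)/2$, this gives

$$\Big|\frac{dg}{dt}\Big|\le\delta\Big(\frac{t^2+1}{t^2+b}\Big)^{1/2}\le\delta\Big(\frac t{\sqrt{t^2+b}}+\frac1{\sqrt b}\Big).$$

Integrate in $t$, set $t=\sqrt v\|\xi\|$, and use Jensen's inequality:

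$$E\varphi(\sqrt v\,\xi)-\varphi(0)\le\delta\Big(2+\sqrt{kv+b}-\sqrt b+\sqrt{kv/b}\Big).$$

For $k\ge6$ we have $\sqrt{kv+b}-\sqrt b\le\sqrt{k/2}\,\psi(v)+1$ and $\sqrt{kv/b}\le2\sqrt v\le2\psi(v)+2$. The assertion follows. ∎
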